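# Robust Sparse Estimation for Gaussians with Unknown Covariance: Optimal Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the $k$-sparse mean of a Gaussian $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ under Huber contamination of rate $\epsilon$. For $\Sigma=I$, Diakonikolas, Kane, Karmalkar, Pensia and Pittas obtained the optimal error $O(\epsilon)$ efficiently, and they left the case of unknown $\Sigma$ open. We resolve it with a polynomial-time algorithm that uses $O(k^4\log^2(d)/\epsilon^2)$ samples and has error $O(\epsilon)\sqrt{\|\Sigma\|_{\rm op}}$. For $\Sigma=I$, the same method removes the $\mathrm{polylog}(1/\epsilon)$ factor from their sample complexity. It also learns a dense Gaussian to total variation distance $O(\epsilon)$ in polynomial time, where the previous running time was quasi-polynomial. In place of filtering, we use smooth weights that may discard a constant fraction of the inliers, and we cancel the resulting bias on simulated data.

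## 1 Introduction

A basic goal of robust statistics is to lose as little accuracy as possible when part of the data does not follow the model. We work in the classical formulation of this problem [Hub64].

**Definition 1.1 (Huber Contamination Model).** A set of samples from $G$ is *$\epsilon$-corrupted* if its points are drawn independently from $(1-\epsilon)G+\epsilon B$, for an unknown and unrestricted distribution $B$. Points from $G$ are *inliers* and the others are *outliers*.

**Definition 1.2 (Robust Sparse Mean Estimation with Unknown Covariance).** The input is an $\epsilon$-corrupted set of samples from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, where $\mu$ has at most $k$ nonzero entries and nothing is known about $\Sigma$. The task is to approximate $\mu$ in Euclidean norm.

The minimax error for this task is $\Theta(\epsilon)\sqrt{\|\Sigma\|_{\rm op}}$. For $\Sigma=I$, the main theorem of [DKKPP24] attains it in polynomial time with $\epsilon^{-2}(k^2\log d+\log(1/\delta))\,\mathrm{polylog}(1/\epsilon)$ samples, where $\delta$ is the failure probability. For unknown $\Sigma$, the best efficient estimator that we know of loses a $\mathrm{polylog}(1/\epsilon)$ factor in the error [DKKPP22]. Even with $\mathrm{poly}(d/\epsilon)$ samples, the known algorithm with optimal error takes time quasi-polynomial in $1/\epsilon$ [DKK+18]. The following question is posed in [DKKPP24], and its dense version in [DKK+18].

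**Question 1.3.** *When the covariance is unknown, can the optimal error be attained in polynomial time with $\mathrm{poly}(k,\log d,1/\epsilon)$ samples?*

We show that it can.

### 1.1 Our Results

Throughout, $d\ge2$, $k\in[d]$, $\delta\in(0,1)$, and $0<\epsilon<\epsilon_0$ for a small absolute constant $\epsilon_0$. We write $a\gg b$ if $a/b$ exceeds a large absolute constant, and we set
$$D_1=\min\{k^2\log d,\ d\},\qquad D_2=\min\{k^4\log d+k^2\log^2d,\ d^2\log d\}.$$

Let $\|u\|_{2,k}$ be the Euclidean norm of the $k$ largest entries of $u$ in absolute value. If $\mu$ is $k$-sparse, keeping the $k$ largest entries of $\widehat\mu$ gives Euclidean error at most $3\|\widehat\mu-\mu\|_{2,k}$ [DKKPP22, Fact 2.1]. We therefore state our bounds in this norm and allow any $\mu$.

**Theorem 1.4 (Unknown Covariance).** *There is a $\mathrm{poly}(nd)$-time algorithm that takes $\epsilon,\delta,k$ and an $\epsilon$-corrupted set of $n\gg(D_2+\log(1/\delta))/\epsilon^2$ samples from any Gaussian $\mathcal N(\mu,\Sigma)$, and with probability at least $1-\delta$ returns $\widehat\mu,\widehat\Sigma$ with*
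$$\|\widehat\mu-\mu\|_{2,k}=O(\epsilon)\sqrt{\|\Sigma\|_{\rm op}},\qquad \max_{|J|\le k}\|(\widehat\Sigma-\Sigma)_{J\times J}\|_F=O(\epsilon)\|\Sigma\|_{\rm op}.$$

Under Huber contamination, this improves both the error and the $O(k^4\log^5(d/\epsilon)/\epsilon^2)$ sample complexity of [DKKPP22]. There is evidence that passing from $k^2$ to $k^4$ samples is the unavoidable price of not knowing $\Sigma$. For $d\ge k^2$ and $0<c<1$, a Statistical Query algorithm with error $o(\sqrt\epsilon)$ needs $d^{\Omega(ck^c)}$ queries or tolerance $O(k^{-2+2c})$, and the hard instance is a Huber mixture [DKKPP22, Theorem 1.8].

In the setting of [DKKPP24], we obtain the same error with fewer samples.

**Theorem 1.5 (Identity Covariance).** *If it is known that $\Sigma=I$, then $n\gg(D_1+\log(1/\delta))/\epsilon^2$ samples suffice to achieve $\|\widehat\mu-\mu\|_{2,k}=O(\epsilon)$ with probability at least $1-\delta$ in $\mathrm{poly}(nd)$ time.*

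Finally, the case $k=d$ of Theorem 1.4 settles the problem from [DKK+18].

**Theorem 1.6 (Learning a Gaussian).** *Given $\epsilon$ and an $\epsilon$-corrupted set of $n\gg d^2\log(d)/\epsilon^2+d^2\,\mathrm{polylog}(d)$ samples from $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, one can compute in $\mathrm{poly}(nd)$ time a Gaussian that is within total variation distance $O(\epsilon)$ of $\mathcal N(\mu,\Sigma)$ with probability at least $0.8$.*

### 1.2 Our Techniques

The filters of [DKK+18, DKPP23, DKKPP24] remove only an $O(\epsilon/\log(1/\epsilon))$ fraction of the inliers, so that the remaining ones are nearly unbiased. This constraint leads them to filter along many directions at once and to treat the leftover subspace separately. We drop the constraint and measure the bias instead.

Let $P$ be the data distribution and $G$ the true Gaussian. Let $R$ be our current guess, at distance $\Delta$ from $G$. We use weights $w=e^{-\eta q}$, where $\eta$ is a small constant and $q$ ranges over a convex set of sums of squares of degree at most four. We choose $q$ to be a stationary point for maximizing $(\mathbb E_P-\mathbb E_R)[1-w]$. For every normalized quadratic test polynomial $p$, stationarity gives
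$$(\mathbb E_P-\mathbb E_R)[wp^2]\le(\mathbb E_P-\mathbb E_R)[wq].$$
Since $wq\le1/\eta$ pointwise, the right side is $O(\Delta+\epsilon/\eta)$. This step involves no tail threshold, which is why no logarithm appears.

Huber contamination only adds mass, so the same quantity bounds the contribution of the outliers to $\mathbb E_P[wp^2]$. By Cauchy–Schwarz, they move $\mathbb E_P[wp]$ by $O(\eta\Delta+\epsilon/\eta)$. The weights may bias the inliers by a constant. However, they bias $R$ by the same amount up to $O(\eta\Delta)$, and we can sample from $R$. Subtracting the two weighted moments therefore reduces the error to $\Delta/2+O(\epsilon)$.

Sparsity causes one further difficulty. With so few samples, $G$ and $R$ remain far apart in total variation, while $w$ may depend on all $d$ coordinates. We handle this by imposing $\ell_1$-type constraints on the *derivatives* of $q$. Such constraints are convex, and they survive products and exponentiation. They are also what Gaussian interpolation needs in order to compare $G$ and $R$ in a sparse norm.

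### 1.3 Related Work

**Optimal Error under Huber Contamination.** Estimators with optimal error for unknown covariance, but without polynomial running time, appear in [CGR18, MZ23]. The closest algorithms are those of [DKK+18, DKPP23, DKKPP24]. Repeatedly improving a covariance estimate by a constant factor is already part of [DKK+18]. When the adversary may also delete inliers, Statistical Query lower bounds indicate that error $O(\epsilon)$ is not efficiently attainable [DKS17].

**Robust Sparse Estimation.** Semidefinite relaxations with $\ell_1$ constraints were brought to this area in [BDLS17]. Degree-four sums of squares are used for unknown covariance in [DKKPP22], whose algorithm also tolerates deletions. From that work we borrow the reduction to $I\preceq\Sigma\preceq2I$ by added noise and Lepski's method. Our initial estimates come from [DKLP22, DKP20], and our concentration proof adapts their use of sparse nets, truncation and Talagrand's inequality. More recent work treats regression with unknown design covariance [LN24] and faster algorithms under bounded covariance [IP26].

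**Smooth Weights and Stationary Points.** Exponential down-weighting is classical [BHHJ98] and appears in [LRV16]. Comparing the data with simulated Gaussians through bounded functions underlies the adversarial estimators of [GLYZ19], which come without a polynomial-time guarantee. That stationary points can suffice for robust estimation was shown in [CDGS20, ZJS22]; see also [ORT26]. The variables there are individual sample weights, whereas ours is a polynomial that can also be evaluated on simulated points.

## 2 Preliminaries

**Notation.** The constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. In particular, they do not depend on the parameter $\eta\in(0,1]$ until we fix it in Section 3.3. We write $A_i$ for the $i$-th row of $A$, and $\|A\|_1=\sum_{i,j}|A_{ij}|$. A function is *smooth* if it is $C^\infty$ and it and all its derivatives grow at most polynomially. Algorithms use real arithmetic and can draw standard Gaussians. Convex programs are solved only to inverse polynomial accuracy.

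**Definition 2.1 (Relaxed Sparse Frobenius Norm).** Let $\|U\|_{\mathcal A}=\max_{A\in\mathcal A}\langle A,U\rangle$, where
$$\mathcal A=\Big\{A=A^\top:\ \|A\|_F\le1,\ \sum_i\|A_i\|_2\le\sqrt k,\ \|A\|_1\le k\Big\}.$$

**Fact 2.2.** *For vectors $u,v$ and a symmetric matrix $U$:*

1. $|u^\top v|\le\|u\|_{2,k}\,(\|v\|_2+\|v\|_1/\sqrt k)$.
2. $\max_{|J|\le k}\|U_{J\times J}\|_F\le\|U\|_{\mathcal A}\le2\|\mathrm{vec}(U)\|_{2,k^2}$.
3. $\|uu^\top-vv^\top\|_{\mathcal A}\le4\|u-v\|_{2,k}\|u+v\|_{2,k}$.

*Proof.* Separating the $k$ largest entries gives $u=u'+u''$ with $\|u'\|_2=\|u\|_{2,k}$ and $\|u''\|_\infty\le\|u\|_{2,k}/\sqrt k$. This proves Item 1.

The set $\mathcal A$ contains every symmetric matrix of unit Frobenius norm supported on $J\times J$. This gives the first inequality in Item 2. The second is Item 1 with sparsity $k^2$.

For Item 3, split both vectors in $(u-v)^\top A(u+v)$ as above. The constraints on $A$ bound each of the four terms by $\|u-v\|_{2,k}\|u+v\|_{2,k}$. ∎

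**Fact 2.3 (Gaussian Analysis; see, e.g., [Jan97]).** *Let $H=\mathcal N(m,S)$ with $S\succ0$, and let $f$ be smooth.*

1. *(Hermite expansion)* $\|f\|_{L^2(H)}^2=\sum_{j\ge0}\frac1{j!}\|(S^{1/2})^{\otimes j}\,\mathbb E_H\nabla^jf\|_F^2$.
2. *(Hypercontractivity) If $f$ is a polynomial of degree $t$ and $r\ge2$, then $\|f\|_{L^r(H)}\le(r-1)^{t/2}\|f\|_{L^2(H)}$.*
3. *(Heat equation) If $H_t=\mathcal N(m+tu,S+tU)$, then $\frac{d}{dt}\mathbb E_{H_t}f=\mathbb E_{H_t}\mathsf Lf$, where $\mathsf Lf=u^\top\nabla f+\frac12\langle U,\nabla^2f\rangle$.*

Let the vector $h(x)$ list the orthonormal Hermite polynomials of degree at most two in $z=S^{-1/2}(x-m)$. These are $1$, $z_i$, $(z_i^2-1)/\sqrt2$, and $z_iz_j$ for $i<j$. Summing their squares gives
$$\|h(x)\|_2^2=1+d/2+\|z\|_2^4/2.\tag{1}$$

**Fact 2.4 (Warm Start; [DKLP22, Theorem 1.3] and [DKP20, Proposition 1.6]).** *Consider a distribution on $\mathbb R^{d'}$ whose covariance has operator norm $O(1)$ and whose coordinates have central fourth moments $O(1)$. From an $\epsilon$-corrupted set of $n\gg(\min\{s^2\log d',d'\}+\log(1/\delta))/\epsilon$ samples, its mean can be estimated in polynomial time to error $O(\sqrt\epsilon)$ in $\|\cdot\|_{2,s}$, with probability at least $1-\delta$.*

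### 2.1 Test Polynomials and Weights

A parameter $\ell$ lets us treat both settings together: $\ell=1$ for identity covariance and $\ell=2$ for unknown covariance. Fix $R_0=\mathcal N(0,S_0)$ with $I\preceq S_0\preceq2I$, and define
$$\mathrm{dist}\big(\mathcal N(m,S),\mathcal N(m',S')\big)=\max\{\|m-m'\|_{2,k},\ \|S-S'\|_{\mathcal A}\},$$
$$\mathcal G=\{H=\mathcal N(m,S):\ I\preceq S\preceq2I,\ \mathrm{dist}(H,R_0)\le1\}.$$
The parameters $(m,S)$ of the members of $\mathcal G$ form a convex set. For $H\in\mathcal G$ and smooth $f$, let
$$[f]^H_{j,r}=k^{-j/2}\sum_{i_1,\dots,i_j\in[d]}\|\partial_{i_1}\cdots\partial_{i_j}f\|_{L^r(H)},$$
$$[f]^H_{\le2,r}=\sum_{j=0}^2[f]^H_{j,r},\qquad\|f\|_{*,H}=\sum_{j=0}^4[f]^H_{j,2}.$$
We abbreviate $\|\cdot\|_{*,R_0}$ to $\|\cdot\|_*$. The Leibniz rule and Cauchy–Schwarz give
$$[fg]^H_{j,2}\le\sum_{a=0}^j\binom ja[f]^H_{a,4}\,[g]^H_{j-a,4}.\tag{2}$$

The set $\mathcal P$ of *test polynomials* consists of $v^\top x$ for all $k$-sparse unit vectors $v$ and, if $\ell=2$, also of $\langle A,xx^\top-S_0\rangle$ for all $A\in\mathcal A$.

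Every $p\in\mathcal P$ has $\|p\|_*\lesssim1$. For a linear test, this follows from $\|v\|_1\le\sqrt k$. For a quadratic test, it follows from
$$\mathbb E_{R_0}p^2\le8\|A\|_F^2,\qquad\partial_ip=2A_i^\top x,\qquad\partial_i\partial_jp=2A_{ij}.$$
By (2) and hypercontractivity, there is then an absolute constant $C_0\ge1$ such that $\|p\|_*\le C_0$ and $\|p^2\|_*\le C_0$ for all $p\in\mathcal P$.

**Definition 2.5 (Scores and Weights).** Let $\mathcal Q$ be the set of all sums of squares $q$ of polynomials of degree at most $\ell$ that satisfy $\|q\|_*\le C_0$. For $q\in\mathcal Q$, let $w_q=e^{-\eta q}$.

The set $\mathcal Q$ is convex, and it contains $0$ and $p^2$ for every $p\in\mathcal P$. The next lemma, proved in Appendix A.1, shows that the weights have nearly the same effect on nearby Gaussians.

**Lemma 2.6 (Comparison).** *For all $R,R'\in\mathcal G$, $f\in\mathcal P\cup\mathcal Q$ and $q\in\mathcal Q$:*

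1. $\|f\|_{*,R}\lesssim1$. *In particular, $\mathbb E_Rf^2\lesssim1$.*
2. $|(\mathbb E_R-\mathbb E_{R'})[w_qf]|\lesssim\mathrm{dist}(R,R')$.
3. $|(\mathbb E_R-\mathbb E_{R'})[(1-w_q)f]|\lesssim\eta\cdot\mathrm{dist}(R,R')$.

### 2.2 Deterministic Conditions on Inliers

Let $\bar f$ denote $f$ clipped to the interval $[-1/\epsilon,1/\epsilon]$. Then
$$|f-\bar f|=(|f|-1/\epsilon)_+\le\epsilon f^2.\tag{3}$$

**Definition 2.7 (Goodness).** Let $C_1$ be a large absolute constant. A distribution $\widehat G$ is *good* for $G\in\mathcal G$ if
$$|(\mathbb E_{\widehat G}-\mathbb E_G)[w_q\bar f]|\le C_1\epsilon\quad\text{for all }q\in\mathcal Q\text{ and }f\in\mathcal P\cup\mathcal Q.$$
It is *strongly good* if the same holds with $f$ in place of $\bar f$.

We need the strong version only for simulated data. The following lemma is proved in Appendix A.2.

**Lemma 2.8 (Sample Complexity).** *Let $\widehat G$ be uniform on $n\gg(D_\ell+\log(1/\delta))/\epsilon^2$ independent samples from $G\in\mathcal G$. Then $\widehat G$ is good with probability at least $1-\delta$. If also $n\gg d^8\log^8(e/\delta)$, then $\widehat G$ is strongly good with probability at least $1-2\delta$.*

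### 2.3 Certificate Lemma

Given finitely supported distributions $P$ and $\widehat R$, call $q\in\mathcal Q$ *stationary* if
$$(\mathbb E_P-\mathbb E_{\widehat R})[w_q\,(q'-q)]\le\epsilon\quad\text{for all }q'\in\mathcal Q.\tag{4}$$

**Lemma 2.9 (Certificate Lemma).** *Let $G,R\in\mathcal G$ and $\Delta=\mathrm{dist}(G,R)$. Let $P=(1-\epsilon')\widehat G+\epsilon'B$, where $0\le\epsilon'\le2\epsilon$ and $\widehat G$ is good for $G$. Let $\widehat R$ be strongly good for $R$. If $q$ is stationary, then every $p\in\mathcal P$ satisfies*
$$\big|(\mathbb E_P-\mathbb E_{\widehat R})[w_qp]-(\mathbb E_G-\mathbb E_R)[p]\big|\lesssim\eta\Delta+\epsilon/\eta^2.$$

*Proof.* Write $w=w_q$ and $\lambda=\Delta+\epsilon/\eta^2$. For $f\in\mathcal P\cup\mathcal Q$, goodness, (3) and Lemma 2.6(1) give
$$(1-\epsilon')\,\mathbb E_{\widehat G}[w\bar f]=\mathbb E_G[wf]\pm O(\epsilon).\tag{5}$$
Strong goodness and Lemma 2.6(2) give
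$$\mathbb E_{\widehat R}[wf]=\mathbb E_G[wf]\pm O(\Delta+\epsilon).\tag{6}$$

*Step 1: the score.* Pointwise, $wq\le1/\eta$ and $w(q-\bar q)\le\epsilon wq^2\le\epsilon/\eta^2$. Use the first bound on $B$ and the second on $\widehat G$. Together with (5), they give
$$\mathbb E_P[wq]\le\mathbb E_G[wq]+O(\epsilon/\eta^2).$$
By (6), it follows that $(\mathbb E_P-\mathbb E_{\widehat R})[wq]\le O(\lambda)$.

*Step 2: second moments.* Apply (4) with $q'=p^2$, then Step 1, then (6) with $f=p^2$. This gives
$$\mathbb E_P[wp^2]\le\mathbb E_G[wp^2]+O(\lambda).\tag{7}$$
Clipping can only decrease $p^2$. So by (5), the inliers contribute at least $\mathbb E_G[wp^2]-O(\epsilon)$ to the left side of (7). This is where we use that no inliers have been deleted. Hence $\epsilon'\,\mathbb E_B[wp^2]\lesssim\lambda$.

*Step 3: first moments.* By Cauchy–Schwarz and $w\le1$,
$$|\epsilon'\,\mathbb E_B[wp]|\lesssim\sqrt{\epsilon\lambda}\le\sqrt{\epsilon\Delta}+\epsilon/\eta\lesssim\eta\Delta+\epsilon/\eta.$$
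By (3), (7) and $\Delta\le2$,
$$(1-\epsilon')\,\mathbb E_{\widehat G}[w|p-\bar p|]\le\epsilon\,\mathbb E_P[wp^2]\lesssim\epsilon(1+\lambda)\lesssim\epsilon/\eta^2.$$
These two bounds and (5) show that $\mathbb E_P[wp]=\mathbb E_G[wp]\pm O(\eta\Delta+\epsilon/\eta^2)$. Strong goodness gives $\mathbb E_{\widehat R}[wp]=\mathbb E_R[wp]\pm O(\epsilon)$. Finally, Lemma 2.6(3) gives $(\mathbb E_G-\mathbb E_R)[wp]=(\mathbb E_G-\mathbb E_R)[p]\pm O(\eta\Delta)$. ∎

### 2.4 Computing the Weights

**Lemma 2.10.** *If $P$ and $\widehat R$ are supported on at most $N$ points, each of norm at most $N$, then a stationary $q$ can be found in $\mathrm{poly}(N,d,1/\epsilon,1/\eta)$ time.*

*Proof.* Write $q=h^\top Wh$ with $W\succeq0$, where $h$ lists the orthonormal Hermite polynomials of degree at most $\ell$ for $R_0$. For $q\in\mathcal Q$ we have $\mathrm{tr}\,W=\mathbb E_{R_0}q\le C_0$. Moreover, $\|q\|_*$ is a sum of $\mathrm{poly}(d)$ Euclidean norms of explicit linear functions of $W$. Linear optimization over $\mathcal Q$ is therefore a bounded semidefinite program. Its feasible set contains every $W\succeq0$ of trace at most $1/\mathrm{poly}(d)$, so the ellipsoid method applies.

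By (1), every $q\in\mathcal Q$ satisfies $0\le q\le\Lambda:=C_0(1+d+N^4)$ on the given points. We run the Frank–Wolfe method from $q=0$, with its usual nonconvex analysis [Lac16], on
$$F(q)=\eta^{-1}(\mathbb E_P-\mathbb E_{\widehat R})[1-w_q].$$
The derivative of $t\mapsto F(q+t(q'-q))$ at zero is the left side of (4). Its second derivative is at least $-\Lambda^2$ on $[0,1]$.

In each step, find $q'\in\mathcal Q$ that maximizes the left side of (4) to within $\epsilon/2$. If the value found is at most $\epsilon/2$, then $q$ is stationary. Otherwise, move towards $q'$ with $t=\epsilon/(2\Lambda^2)$, which raises $F$ by at least $\epsilon^2/(8\Lambda^2)$. Since $F(0)=0$ and $F\le1/\eta$, there are at most $8\Lambda^2/(\eta\epsilon^2)$ moves. ∎

## 3 Robust Sparse Mean and Covariance Estimation

Section 3.1 gives the algorithm for a normalized problem, and Section 3.2 outlines its analysis. Section 3.3 proves Theorems 1.4 and 1.5.

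### 3.1 Algorithm Description and Pseudocode

Call an instance *normalized* if $\ell=1$ and $\Sigma=I$, or if $\ell=2$ and $I\preceq\Sigma\preceq2I$. In the algorithm below, every point of $P$ or $\widehat R$ with norm above $nd$ is replaced by the origin.

> **Algorithm 1: Estimation on Normalized Instances**
>
> **Input:** $n$ corrupted samples and $\epsilon,\delta,k,\ell$. **Output:** $\widehat\mu,\widehat\Sigma$.
>
> 1. Compute $m_0,S_0$ from the first half of the samples, as in Claim 3.2.
> 2. Subtract $m_0$ from the other half, and let $P$ be uniform on the result. Set $(m,S)\gets(0,S_0)$.
> 3. Repeat $T=\lceil\log_2(1/\epsilon)\rceil$ times:
>    - (a) Let $\widehat R$ be uniform on $(nd)^8$ fresh points simulated from $R=\mathcal N(m,S)$.
>    - (b) Find a stationary $q$ for $P$ and $\widehat R$, using Lemma 2.10.
>    - (c) Set $a=m+(\mathbb E_P-\mathbb E_{\widehat R})[w_q(x)\,x]$ and $m'=a/\max\{1,\|a\|_{2,k}\}$.
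>    - (d) If $\ell=1$, set $S'=I$. Otherwise set
>      $$M=S+mm^\top-m'm'^\top+(\mathbb E_P-\mathbb E_{\widehat R})[w_q(x)(xx^\top-S_0)],$$
>      and let $S'$ minimize $\|S'-M\|_{\mathcal A}$ to within $\epsilon$, subject to $I\preceq S'\preceq2I$ and $\|S'-S_0\|_{\mathcal A}\le1$.
>    - (e) Set $(m,S)\gets(m',S')$.
> 4. Return $\widehat\mu=m_0+m$ and $\widehat\Sigma=S$.

### 3.2 Proof Overview

**Proposition 3.1.** *For a suitable absolute constant $\eta$, on a normalized instance with $n\gg(D_\ell+\log(1/\delta))/\epsilon^2$, Algorithm 1 runs in $\mathrm{poly}(nd)$ time. With probability at least $1-\delta$, both $\|\widehat\mu-\mu\|_{2,k}$ and $\|\widehat\Sigma-\Sigma\|_{\mathcal A}$ are at most $C_2\epsilon$, for an absolute constant $C_2$.*

Let $\mu_0=\mu-m_0$ and $G=\mathcal N(\mu_0,\Sigma)$. Steps (c) and (d) ensure that $R\in\mathcal G$ in every round. The proposition follows from three claims: the warm start places $G$ in $\mathcal G$, the samples are good, and each round contracts the error.

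**Claim 3.2.** *One can compute $m_0$ and $I\preceq S_0\preceq2I$ in polynomial time, with $S_0=I$ if $\ell=1$, so that $G\in\mathcal G$ with probability at least $1-\delta/2$.*

**Claim 3.3.** *Given $G\in\mathcal G$, with probability at least $1-\delta/2$ the hypotheses of Lemma 2.9 hold in every round.*

**Claim 3.4.** *For a suitable absolute constant $\eta$, every round in which these hypotheses hold satisfies $\mathrm{dist}(G,\mathcal N(m',S'))\le\frac12\mathrm{dist}(G,R)+O(\epsilon)$.*

The initial distance is at most $1$, so after $T$ rounds it is at most $2^{-T}+O(\epsilon)=O(\epsilon)$. The running time follows from Lemma 2.10 and the convexity of the program in step (d).

### 3.3 Proofs of Theorems 1.4 and 1.5

*Proof of Claim 3.2.* Fact 2.4 with $s=k$ gives $m_0$ with $\|m_0-\mu\|_{2,k}=O(\sqrt\epsilon)\le1$. This suffices when $\ell=1$.

For $\ell=2$, pair the samples and form $y=(x-x')/\sqrt2$. These are $2\epsilon$-corrupted samples from $\mathcal N(0,\Sigma)$. For an inlier, $\mathrm{Var}(y^\top Ay)\le8\|A\|_F^2$ for every $A$, and the entries of $yy^\top$ have bounded fourth moments.

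Apply Fact 2.4 to $\mathrm{vec}(yy^\top)$ with $s=k^2$ and $d'=d^2$, and symmetrize the output. By Fact 2.2(2), the result $\widetilde S$ has $\|\widetilde S-\Sigma\|_{\mathcal A}=O(\sqrt\epsilon)$. Let $S_0$ minimize $\|S_0-\widetilde S\|_{\mathcal A}$ to within $\epsilon$ over $I\preceq S_0\preceq2I$. Since $\Sigma$ is feasible, $\|S_0-\Sigma\|_{\mathcal A}=O(\sqrt\epsilon)\le1$. ∎

*Proof of Claim 3.3.* Condition on the first half of the data. This fixes $G$, $\mathcal P$ and $\mathcal Q$. We consider four events.

- By a Chernoff bound, at most a $2\epsilon$ fraction of the second half are outliers, except with probability $\delta/10$.
- Given which points are outliers, the inliers are independent samples from $G$. By Lemma 2.8 they are good, except with probability $\delta/10$.
- Apply Lemma 2.8 in each round, conditionally on the past, with failure parameter $\delta/(10T)$. All the simulated sets are strongly good, except with probability $\delta/5$.
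- A sample from a member of $\mathcal G$ has norm at most $\sqrt d+\sqrt2\|z\|_2$ for a standard Gaussian $z$. This exceeds $nd$ with probability $e^{-\Omega(n^2d^2)}$. So no inlier or simulated point is moved to the origin, except with probability $\delta/10$.

Moving an outlier only changes $B$. A union bound completes the proof. ∎

*Proof of Claim 3.4.* Let $\gamma=C(\eta\Delta+\epsilon/\eta^2)$ be the bound of Lemma 2.9, where $C\ge1$ does not depend on $\eta$.

For $p=v^\top x$ we have $(\mathbb E_G-\mathbb E_R)[p]=v^\top(\mu_0-m)$, so the lemma gives $\|a-\mu_0\|_{2,k}\le\gamma$. Since $\|\mu_0\|_{2,k}\le1$, we have $\|m'-a\|_{2,k}=(\|a\|_{2,k}-1)_+\le\gamma$. Hence $\|m'-\mu_0\|_{2,k}\le2\gamma$.

If $\ell=1$, then $S'=\Sigma$. If $\ell=2$, a quadratic test has $(\mathbb E_G-\mathbb E_R)[p]=\langle A,\Sigma+\mu_0\mu_0^\top-S-mm^\top\rangle$, so the lemma gives
$$\|M+m'm'^\top-\Sigma-\mu_0\mu_0^\top\|_{\mathcal A}\le\gamma.$$
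By Fact 2.2(3), $\|m'm'^\top-\mu_0\mu_0^\top\|_{\mathcal A}\le16\gamma$. Thus $\|M-\Sigma\|_{\mathcal A}\le17\gamma$. As $\Sigma$ is feasible in step (d), we get $\|S'-\Sigma\|_{\mathcal A}\le34\gamma+\epsilon$. The choice $\eta=1/(68C)$ proves the claim. ∎

This establishes Proposition 3.1. Its case $\ell=1$ is Theorem 1.5.

*Proof of Theorem 1.4.* We prove the covariance bound in the norm $\|\cdot\|_{\mathcal A}$, which suffices by Fact 2.2(2).

*Known scale.* Suppose we are given $\sigma>0$ with $\sigma^2\ge\|\Sigma\|_{\rm op}$. Replace each sample $x$ by $x/\sigma+z$ with a fresh $z\sim\mathcal N(0,I)$. The result is a normalized instance with inlier distribution $\mathcal N(\mu/\sigma,I+\Sigma/\sigma^2)$. Running Algorithm 1 and undoing the change of parameters gives mean error $C_2\epsilon\sigma$ and covariance error $C_2\epsilon\sigma^2$.

*A rough scale.* For $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, Markov's inequality gives $\Pr[\|y\|_2^2>10\,\mathrm{tr}\,\Sigma]\le0.1$. Also,
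$$\mathbb E\,e^{-t\|y\|_2^2}=\det(I+2t\Sigma)^{-1/2}\le(1+2t\,\mathrm{tr}\,\Sigma)^{-1/2}.$$
Taking $t=10^3/\mathrm{tr}\,\Sigma$ gives $\Pr[\|y\|_2^2<10^{-3}\,\mathrm{tr}\,\Sigma]\le e/\sqrt{2001}<0.1$.

Let $\tau$ be the median of $\|x-x'\|_2^2/2$ over disjoint pairs of samples. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$10^{-3}\,\mathrm{tr}\,\Sigma\le\tau\le10\,\mathrm{tr}\,\Sigma$$
and most samples are inliers. This also holds when $\Sigma=0$. If $\tau=0$, we return the majority point and $\widehat\Sigma=0$.

*Lepski's method.* Otherwise, let $\sigma_j^2=10^3\tau2^{-j}$ for $0\le j\le j_{\max}=\lceil\log_2(10^4d)\rceil$. Then $\sigma_0^2\ge\|\Sigma\|_{\rm op}\ge\sigma_{j_{\max}}^2$. Let $j^*$ be the largest index with $\sigma_{j^*}^2\ge\|\Sigma\|_{\rm op}$, so that $\sigma_{j^*}^2\le2\|\Sigma\|_{\rm op}$.

For each $j$, run the known-scale procedure on the same data with failure probability $\delta/(2j_{\max}+2)$. This needs only a constant factor more samples, because $\log(2j_{\max}+2)\lesssim D_2$. Call the output $(\widehat\mu_j,\widehat\Sigma_j)$, and set it to zero if the run fails or exceeds its time bound. With probability at least $1-\delta/2$, every run with $j\le j^*$ meets its guarantee. To justify this, we compute $\tau$ from a separate half of the data, so the scales are independent of the samples used in the runs.

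Return the output of the largest $j$ such that, for all $i\le j$,
$$\|\widehat\mu_j-\widehat\mu_i\|_{2,k}\le3C_2\epsilon\sigma_i\quad\text{and}\quad\|\widehat\Sigma_j-\widehat\Sigma_i\|_{\mathcal A}\le3C_2\epsilon\sigma_i^2.$$
The index $j^*$ passes this test with room for numerical error, so the chosen index is at least $j^*$. Comparing with $i=j^*$ bounds the two errors by $O(\epsilon\sigma_{j^*})$ and $O(\epsilon\sigma_{j^*}^2)$. ∎

## 4 Dense Gaussians, Sparse PCA and Linear Regression

### 4.1 Learning a Gaussian in Total Variation

We use the following result of [DKK+17]. Given $d^2\,\mathrm{polylog}(d/\alpha)/\alpha^2$ samples from $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, of which a small fraction $\alpha$ are corrupted, a polynomial-time algorithm returns $\widetilde\Sigma$ with $\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|_F=O(\alpha\log(1/\alpha))$ with probability at least $0.9$.

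*Proof of Theorem 1.6.* Apply this result, with $\alpha$ a small constant, to the scaled pair differences of half of the data. Multiply the other half by $\widetilde\Sigma^{-1/2}$. Its inlier covariance now lies between $I/2$ and $2I$.

Theorem 1.4 with $k=d$ and $\delta=0.05$ estimates the mean in Euclidean norm and the covariance in Frobenius norm, both to error $O(\epsilon)$. The Kullback–Leibler divergence between the true and estimated Gaussians is therefore $O(\epsilon^2)$. By Pinsker's inequality, their total variation distance is $O(\epsilon)$. Undoing the linear map preserves this distance. ∎

### 4.2 Robust Sparse PCA and Linear Regression

The PCA theorem of [DKKPP24] requires $\rho\gtrsim\epsilon\log(1/\epsilon)$, and their regression theorem requires identity design covariance. With $k^4$ in place of $k^2$ in the sample size, both restrictions can be lifted.

**Corollary 4.1.** *Given $n\gg k^4\log^2(d)/\epsilon^2$ $\epsilon$-corrupted samples, the following can be done in polynomial time with probability at least $0.9$.*

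1. *For inliers from $\mathcal N(0,I+\rho vv^\top)$, with $v$ a $k$-sparse unit vector and any given $\rho\in(0,1]$, find a unit vector $\widehat v$ with $\|\widehat v\widehat v^\top-vv^\top\|_F=O(\epsilon/\rho)$.*
2. *Let inliers be $(X,y)$ with $X\sim\mathcal N(0,\Sigma)$ and $y\mid X\sim\mathcal N(\beta^\top X,\sigma^2)$. Assume that $\sigma$ is given, that $\beta$ is $k$-sparse with $\|\beta\|_2=O(\sigma)$, and that the unknown $\Sigma$ satisfies $cI\preceq\Sigma\preceq I$ with $c\gg\epsilon$. Find $\widehat\beta$ with $\|\widehat\beta-\beta\|_2=O(\sigma\epsilon/c)$.*

*Proof.* In both parts we run Theorem 1.4 with sparsity $2k+1$, or with the full dimension if that is smaller. We use its guarantee in the corresponding norm $\|\cdot\|_{\mathcal A}$. Let $U=\widehat\Sigma-\Sigma$. By Fact 2.2(2), $\|Uu\|_{2,k}\le\|U\|_{\mathcal A}\|u\|_2$ for every $k$-sparse $u$.

For Item 1, we may assume $\rho\gg\epsilon$, since otherwise any unit vector will do. Let $A\in\mathcal A$ maximize $\langle A,\widehat\Sigma-I\rangle$ to within $\epsilon$. Comparing with $vv^\top\in\mathcal A$ gives $\rho\,v^\top Av\ge\rho-O(\epsilon)$, and hence $\|A-vv^\top\|_F^2=O(\epsilon/\rho)$.

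By the Davis–Kahan theorem, the $k$ largest entries of the top eigenvector of $A$ form a vector $u$ with $\|u\|_2\le1$ and $|u^\top v|\ge1/2$. Now $(\widehat\Sigma-I)u=\rho(u^\top v)v+Uu$, and $\|Uu\|_{2,k}=O(\epsilon)$. Keeping the $k$ largest entries of this vector and normalizing gives $\widehat v$.

For Item 2, rescale so that $\sigma=1$. The covariance of $(X,y)$ then has operator norm $O(1)$. Let $\widehat\Sigma$ and $\widehat b$ be the estimates of its blocks $\Sigma$ and $\Sigma\beta$. Then $\|\widehat b-\widehat\Sigma\beta\|_{2,k}\le C\epsilon$ for a constant $C$.

As in the Dantzig selector [CT07], let $\widehat\beta$ minimize the $\ell_1$ norm to within $\epsilon$, subject to $\|\widehat b-\widehat\Sigma\widehat\beta\|_{2,k}\le2C\epsilon$. Put $u=\widehat\beta-\beta$, and assume $\|u\|_2\ge\epsilon$, since otherwise we are done. From $\|\widehat\beta\|_1\le\|\beta\|_1+\epsilon$ we get
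$$\|u\|_1\le2\sqrt k\|u\|_2+\epsilon\le3\sqrt k\|u\|_2.$$
Thus $uu^\top/(9\|u\|_2^2)\in\mathcal A$. With Fact 2.2(1), this gives
$$(c-O(\epsilon))\|u\|_2^2\le u^\top\widehat\Sigma u\le4\|u\|_2\|\widehat\Sigma u\|_{2,k}\le12C\epsilon\|u\|_2.\qquad∎$$

## 5 Discussion

Under Huber contamination, an unknown covariance is no obstacle to optimal error in polynomial time, in either the sparse or the dense setting. Several questions remain. Our running time is a large polynomial, and it would be useful to approach the speed of [DKPP23]. Theorem 1.4 with sparsity $k^2+k$ controls the $(F,k,k)$ norm of [DKKPP24], but this costs about $k^8$ samples, and we do not know whether $k^4$ suffice. We also do not know whether the first part of Corollary 4.1 holds with about $k^2$ samples.

## Appendix A: Omitted Proofs

### A.1 Comparison of Gaussians: Proof of Lemma 2.6

For $H\in\mathcal G$ and smooth $g$, Fact 2.3(1) gives
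$$\|\mathbb E_H\nabla^jg\|_F\le\sqrt{j!}\,\|g\|_{L^2(H)}.\tag{8}$$
If $g$ is a polynomial of degree at most four, it also gives
$$\|g\|_{L^2(H)}^2\asymp\sum_{j=0}^4\|\mathbb E_H\nabla^jg\|_F^2,\qquad\text{and hence}\qquad\sum_i\|\partial_ig\|_{L^2(H)}^2\lesssim\|g\|_{L^2(H)}^2.\tag{9}$$
Suppose that $\|u\|_{2,k}\le\Delta$ and $\|U\|_{\mathcal A}\le\Delta$. By Fact 2.2(1) and Definition 2.1, every vector $v$ and symmetric matrix $V$ satisfy
$$\Big|u^\top v+\tfrac12\langle U,V\rangle\Big|\le\Delta\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt k}+\|V\|_F+\frac{\sum_i\|V_i\|_2}{\sqrt k}+\frac{\|V\|_1}{k}\Big).\tag{10}$$

**Proof of Item 1.** Let $R=\mathcal N(u,S_0+U)$, so that (10) holds with $\Delta=1$. Let $\mathsf L$ be the operator of Fact 2.3(3). Here $\|\cdot\|$ denotes the norm of $L^2(R_0)$, and $g$ is a polynomial of degree at most four.

For $\|\zeta\|=1$, put $v=\mathbb E_{R_0}[\zeta\nabla g]$ and $V=\mathbb E_{R_0}[\zeta\nabla^2g]$. Then $|v_i|\le\|\partial_ig\|$ and $|V_{ij}|\le\|\partial_i\partial_jg\|$. By (9), it follows that
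$$\|v\|_2\lesssim\|g\|,\qquad\|V_i\|_2\lesssim\|\partial_ig\|,\qquad\|V\|_F\lesssim\|g\|.$$
Applying (10) and maximizing over $\zeta$ gives $\|\mathsf Lg\|\lesssim[g]^{R_0}_{\le2,2}$.

Since $\mathsf L$ commutes with derivatives, we may apply this bound to every derivative of $g$ of order $j$ and sum. The result is
$$[\mathsf Lg]^{R_0}_{j,2}\lesssim[g]^{R_0}_{j,2}+[g]^{R_0}_{j+1,2}+[g]^{R_0}_{j+2,2}.$$
Derivatives of order above four vanish, so $\|\mathsf Lg\|_*\lesssim\|g\|_*$.

As $\mathsf L$ lowers the degree, $e^{\mathsf L}g=\sum_{j\le4}\mathsf L^jg/j!$, and so $\|e^{\mathsf L}g\|_*\lesssim\|g\|_*$. Fact 2.3(3) and Taylor's formula give $\mathbb E_R\nabla^jg=\mathbb E_{R_0}\nabla^je^{\mathsf L}g$ for every $j$. By (9), $\|g\|_{L^2(R)}\asymp\|e^{\mathsf L}g\|$. Applying this to all derivatives of $f$, we conclude that
$$\|f\|_{*,R}\asymp\|e^{\mathsf L}f\|_*\lesssim\|f\|_*\le C_0.$$

**Proof of Items 2 and 3.** Let $g$ be smooth and $H\in\mathcal G$. Put $v=\mathbb E_H\nabla g$ and $V=\mathbb E_H\nabla^2g$. With norms now taken in $L^2(H)$, (8) gives
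$$\|v\|_2\le\|g\|,\quad\|V\|_F\le\sqrt2\|g\|,\quad|v_i|\le\|\partial_ig\|,\quad\|V_i\|_2\le\|\partial_ig\|,\quad|V_{ij}|\le\|\partial_i\partial_jg\|.$$
The segment of parameters from $R'$ to $R$ stays in $\mathcal G$. Integrating Fact 2.3(3) along it and using (10), we obtain
$$|(\mathbb E_R-\mathbb E_{R'})[g]|\lesssim\mathrm{dist}(R,R')\cdot\sup_{H\in\mathcal G}[g]^H_{\le2,2}.\tag{11}$$

Let $\phi=1-w_q$. Since $q\ge0$, the function $\phi$ is smooth, and
$$|\phi|\le\eta q,\qquad|\partial_i\phi|\le\eta|\partial_iq|,\qquad|\partial_i\partial_j\phi|\le\eta|\partial_i\partial_jq|+\eta^2|\partial_iq||\partial_jq|.$$
By Item 1 and hypercontractivity,
$$[\phi]^H_{\le2,4}\le\eta[q]^H_{\le2,4}+\eta^2\big([q]^H_{1,8}\big)^2\lesssim\eta,\qquad[f]^H_{\le2,4}\lesssim1.$$
Then (2) gives $[\phi f]^H_{\le2,2}\lesssim\eta$, and Item 3 is (11) with $g=\phi f$. Item 2 follows from Item 3 and (11) with $g=f$. ∎

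### A.2 Deterministic Conditions: Proof of Lemma 2.8

Let $X_1,\dots,X_n$ be the samples, let $\xi_1,\dots,\xi_n$ be independent random signs, and write $\nu=\mathbb E_{\widehat G}-\mathbb E_G$. Our function classes are continuously parametrized by subsets of Euclidean space, so all suprema may be taken over countable sets. Besides symmetrization, we use four standard inequalities.

**Fact A.1.**

1. *(Contraction [LT91, Theorem 4.12]) If the maps $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, and $\Theta\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{t\in\Theta}|\sum_i\xi_i\varphi_i(t_i)|\le2\,\mathbb E\sup_{t\in\Theta}|\sum_i\xi_it_i|$.*
2. *(Talagrand's inequality [Bou02]) Let $Z=\sup_g|\nu(g)|$ over a class with $|g|\le1/\epsilon$ and $\mathbb E_Gg^2\lesssim1$. With probability at least $1-e^{-t}$, we have $Z\lesssim\mathbb EZ+\sqrt{t/n}+t/(\epsilon n)$.*
3. *([Lat97]) For i.i.d. symmetric real variables $Y_i$ and $r\ge2$,*
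$$\Big\|\sum_{i\le n}Y_i\Big\|_{L^r}\lesssim\sup_{2\le j\le r}\ \frac rj\Big(\frac nr\Big)^{1/j}\|Y_1\|_{L^j}.$$
4. *([Tro16]) For independent centered symmetric matrices $Y_i$ of order $d'\ge2$,*
$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\lesssim\sqrt{\log d'}\,\Big\|\sum_i\mathbb EY_i^2\Big\|_{\rm op}^{1/2}+\log d'\,\Big(\mathbb E\max_i\|Y_i\|_{\rm op}^2\Big)^{1/2}.$$

**Claim A.2.** *There is a set $\mathcal F\supseteq\mathcal P\cup\mathcal Q$ of polynomials of degree at most $2\ell$ with the following properties.*

- *(F1) Every $f\in\mathcal F$ has $\mathbb E_Gf^2\lesssim1$.*
- *(F2) There is $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|\lesssim D_\ell$ such that every linear functional $L$ satisfies $\sup_{\mathcal F}|L|\lesssim\max_{\mathcal F_0}|L|$.*
- *(F3) If $b\equiv1$, or $b=\bar g$ for a fixed $g\in\mathcal F$, then $L_b(f):=\frac1n\sum_i\xi_ib(X_i)f(X_i)$ satisfies $\mathbb E\sup_{\mathcal F}|L_b|\lesssim\epsilon$.*

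*Proof.* We begin with a bound for finite families. Suppose that $|b|\le1/\epsilon$ and $\|b\|_{L^4(G)}\lesssim1$. Once (F1) holds, this is true for each $b$ in (F3), by hypercontractivity.

Let $f$ have degree at most $2\ell$ and $\mathbb E_Gf^2\lesssim1$. For $j\ge2$,
$$\mathbb E_G|bf|^j\le\epsilon^{2-j}\|b\|_{L^4}^2\|f\|_{L^{2j}}^j,\qquad\text{so}\qquad\|bf\|_{L^j}\lesssim\epsilon^{2/j-1}j^\ell.$$
With $K=n\epsilon^2/r$, Fact A.1(3) gives
$$\|nL_b(f)\|_{L^r}\lesssim\frac r\epsilon\sup_{2\le j\le r}j^{\ell-1}K^{1/j}.$$
For $j\ge\log K$, the term in the supremum is at most $er^{\ell-1}$. For $2\le j\le\log K$, it decreases in $j$ and so is at most $2\sqrt K$. Hence, over any family of at most $e^r$ such polynomials,
$$\mathbb E\max_f|L_b(f)|\lesssim\sqrt{r/n}+r^\ell/(\epsilon n).\tag{12}$$

We now give one construction for each term in the minimum that defines $D_\ell$, and use the one that attains it.

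*Sparse construction.* Let $s=k^{2\ell}$. Give a polynomial $f$ the coordinates $c(f)=(\mathbb E_G\partial^\alpha f)_\alpha$, where $\alpha$ ranges over the multi-indices of order at most $2\ell$. There are at most $(d+1)^4$ coordinates, and $\|c(f)\|_2\asymp\|f\|_{L^2(G)}$ by (9). For a large constant $C$, set
$$\mathcal F=\{f:\ \|c(f)\|_2\le C,\ \|c(f)\|_1\le C\sqrt s\}.$$
This set satisfies (F1), and it contains $\mathcal P\cup\mathcal Q$ by Lemma 2.6(1).

Let $\mathcal F_0$ be the union of $1/2$-nets of the unit spheres of all coordinate subspaces of dimension at most $s$. Then $\log|\mathcal F_0|\lesssim s\log d$. If $L(f)=\theta^\top c(f)$, Fact 2.2(1) gives
$$\sup_{\mathcal F}|L|\le2C\|\theta\|_{2,s}\le4C\max_{\mathcal F_0}|L|,$$
which is (F2).

For (F3), the supremum of $|L_b|$ over $\mathcal F$ is at most $C\sqrt s$ times its maximum over the coordinate basis. By (12) with $r\asymp\log d$,
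$$\mathbb E\sup_{\mathcal F}|L_b|\lesssim\sqrt{\frac{k^{2\ell}\log d}{n}}+\frac{k^\ell\log^\ell d}{\epsilon n}\lesssim\epsilon.$$

*Dense construction.* Let $h$ list the $O(d^\ell)$ orthonormal Hermite polynomials of degree at most $\ell$ for $G$. Let $\mathcal F$ consist of all $h^\top Wh$ with $W$ symmetric and of nuclear norm at most a large constant $C$.

Each $q\in\mathcal Q$ has such a representation with $W\succeq0$ and $\mathrm{tr}\,W=\mathbb E_Gq\lesssim1$. Each $p\in\mathcal P$ has one because $4p=(p+1)^2-(p-1)^2$. Diagonalizing $W$ and using hypercontractivity gives (F1).

For (F2), take $\mathcal F_0=\{(u^\top h)^2\}$ with $u$ in a $1/4$-net of the unit sphere. Then $\log|\mathcal F_0|\lesssim d^\ell$. Applying $L$ entrywise to $hh^\top$, we have
$$\sup_{\mathcal F}|L|=C\|L(hh^\top)\|_{\rm op}\le2C\max_{\mathcal F_0}|L|.$$
For $\ell=1$, (F3) follows from (F2) and (12) with $r\asymp d$.

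For $\ell=2$, apply Fact A.1(4) to $Y_i=\xi_ib(X_i)h(X_i)h(X_i)^\top$. For a unit vector $u$, Hölder's inequality, hypercontractivity and (1) give
$$u^\top\mathbb E[Y_i^2]u=\mathbb E_G\big[b^2\|h\|_2^2(u^\top h)^2\big]\lesssim d^2.$$
By clipping and hypercontractivity, $\max_i|b(X_i)|$ has $L^4$ norm $O(\min\{1/\epsilon,\log^2n\})$. By (1) and Gaussian norm concentration, $\max_i\|h(X_i)\|_2^2$ has $L^4$ norm $O(d^2+\log^2n)$. Therefore
$$\mathbb E\sup_{\mathcal F}|L_b|\lesssim\sqrt{\frac{d^2\log d}{n}}+\frac{\log d}{n}\Big(\frac{d^2}{\epsilon}+\log^4n\Big)\lesssim\epsilon.$$
The last step uses $n\ge d^2\log(d)/\epsilon^2$ and $\log^4n\lesssim\sqrt n$. ∎

**Proof of goodness.** Define
$$Z_f=\sup_{q\in\mathcal Q}|\nu(w_q\bar f)|,\qquad Z=\sup_{f\in\mathcal F}Z_f,\qquad Z_{\rm tail}=\sup_{f\in\mathcal F}\,(\mathbb E_{\widehat G}+\mathbb E_G)|f-\bar f|.$$

*The tails.* The map $t\mapsto(|t|-1/\epsilon)_+$ is $1$-Lipschitz and vanishes at zero. Symmetrization, contraction and (F3) with $b\equiv1$ give $\mathbb E\sup_f\big|\nu(|f-\bar f|)\big|\lesssim\epsilon$. By (3) and (F1), $\mathbb E_G|f-\bar f|\lesssim\epsilon$. Thus $\mathbb EZ_{\rm tail}\lesssim\epsilon$.

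*A fixed polynomial.* Fix $f\in\mathcal F$ and put $b_i=\bar f(X_i)$. Define
$$\varphi_i(t)=b_i\big(1-e^{-\eta(t/b_i)_+}\big),$$
with $\varphi_i=0$ if $b_i=0$. These maps are $1$-Lipschitz and vanish at zero. They also satisfy $\varphi_i(b_iq(X_i))=b_i(1-w_q(X_i))$. By symmetrization, contraction conditional on the samples, and (F3),
$$\mathbb EZ_f\le\mathbb E|\nu(\bar f)|+4\,\mathbb E\sup_{q\in\mathcal Q}|L_{\bar f}(q)|\lesssim n^{-1/2}+\epsilon\lesssim\epsilon.$$

*The net.* Apply Fact A.1(2) to each $Z_f$, take a union bound over $\mathcal F_0$, and integrate the tail. This gives
$$\mathbb E\max_{f\in\mathcal F_0}Z_f\lesssim\epsilon+\sqrt{D_\ell/n}+D_\ell/(\epsilon n)\lesssim\epsilon.$$

*All polynomials.* For each $q$, the functional $f\mapsto\nu(w_qf)$ is linear. On $\mathcal F$ it differs from $\nu(w_q\bar f)$ by at most $Z_{\rm tail}$. So (F2) yields
$$Z\le\sup_q\sup_{f\in\mathcal F}|\nu(w_qf)|+Z_{\rm tail}\lesssim\max_{f\in\mathcal F_0}\sup_q|\nu(w_qf)|+Z_{\rm tail}\lesssim\max_{f\in\mathcal F_0}Z_f+Z_{\rm tail}.$$
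Hence $\mathbb EZ\lesssim\epsilon$. Applying Fact A.1(2) to $Z$ with $t=\log(1/\delta)$ shows that $Z\lesssim\epsilon$ with probability at least $1-\delta$.

**Proof of strong goodness.** Let $(g_a)$ be an orthonormal basis in $L^2(G)$ of the polynomials of degree at most four. It has $O(d^4)$ elements. Each $\nu(g_ag_{a'})$ is a polynomial of degree at most eight in the Gaussian vector $(X_1,\dots,X_n)$, and its $L^2$ norm is $O(n^{-1/2})$.

Let $r=\log(e/\delta)$. By hypercontractivity,
$$\Big\|\sum_{a,a'}\nu(g_ag_{a'})^2\Big\|_{L^r}=O(d^8r^8/n)\le1/e.$$
By Markov's inequality, this sum is at most $1$ with probability at least $1-\delta$. On that event, $\mathbb E_{\widehat G}f^2\le2\,\mathbb E_Gf^2$ for every $f$ of degree at most four, so (3) gives $Z_{\rm tail}\lesssim\epsilon$. With probability at least $1-2\delta$ we therefore have $|\nu(w_qf)|\le Z+Z_{\rm tail}\lesssim\epsilon$ for all $q\in\mathcal Q$ and $f\in\mathcal F$. ∎
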